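# The state-wise MDL code for DFA induction overfits at its optimum

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adriaans and Jacobs [2006] proposed an MDL score for DFA induction that encodes the examples state by state. They found MDL a poor guide for state merging, but a good judge of the result. We show that their score can also fail as a judge. For $d$ correctly labelled examples, drawn uniformly from the binary words of length at most $\ell$, the following hold with probability tending to 1.

- For every fixed target and $2\log d\le \ell\le d^{1/4}$, every optimal DFA has $\Theta(d)$ states.
- For every $0<\alpha<1$ and $\ell=5\lceil\log d\rceil$ there are targets, depending on $d$ and with at most $d^\alpha$ states, on which every optimal DFA has generalization error at least a positive constant. The smallest consistent DFA has error $O(d^{\alpha-1}\log d)$. The lower bound also holds for positive examples alone.
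- Charging for the number of examples in each state makes the error on these targets vanish, for labelled data. A rebate of a sufficiently large constant number of bits per state brings the constant error back.

## 1 Introduction: MDL as a judge

Adriaans and Jacobs [2006] argue that a state merge may shorten the MDL code and yet worsen the fit. They keep their confidence in the optimum, and suggest searching with another heuristic while letting MDL choose among the results. For codes based on Kolmogorov complexity, the optimum does have almost the best fit (Vereshchagin and Vitányi [2004], Adriaans and Vitányi [2009]). We ask how good their concrete method would be if the search were perfect.

Their data-to-model code, equation (8) of their paper, does not transmit how many examples end in each state. This looks harmless. A state costs about $\log n$ bits in an $n$-state automaton, and when $n$ is proportional to $d$ the omission refunds only $O(1)$ bits per state. We show, however, that a DFA can recover all but $O(1)$ bits per state of its cost by memorizing a random sample, so the refund decides the optimum. We then show that, for suitable targets, no large DFA can memorize this efficiently and remain accurate.

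The closest overfitting results concern other settings. Csiszár and Shields [2000] prove that an MDL estimator of Markov order is inconsistent on uniform data. Grünwald and Langford [2007] and Zhu and Srebro [2025] prove error lower bounds for MDL classification, using noisy labels and specially constructed hypothesis classes. Here the labels are correct, and the hypothesis class consists of all DFAs and contains the target. For DFAs, Bordais and Neider [2025] prove that a related word-counting problem is NP-complete. Our bounds apply however much time the search takes.

The constructions borrow two ideas. Prefix trees pointing into a shared pool go back to Shannon [1949] and appear in hashing (Belazzougui et al. [2009]). Growing a dictionary one letter at a time follows Ziv and Lempel [1978]. The new step in Section 3 is to use the same states as tree and as dictionary.

## 2 The state-wise code

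Logarithms are binary. All DFAs are complete, have alphabet $\Sigma=\{0,1\}$, and have only reachable states. Let $U=\Sigma^{\le\ell}$ and $m=|U|\ge 2d$.

A *labelled sample* is a uniformly random $d$-subset $D$ of $U$, labelled by a target DFA $T$. This is the default. A *positive sample* is a uniformly random $d$-subset of $U\cap L(T)$. The *error* of a DFA is the fraction of $U$ on which it disagrees with $T$. "With high probability" (w.h.p.) refers to $d\to\infty$.

**Definition 2.1** *Let $A$ have $n$ states. Let $m_q$ and $d_q$ count the words of $U$ and of $D$ that end in state $q$. The* score *of $A$ is*
$$S(A)=M(n)+\sum_q\log\binom{m_q}{d_q},\qquad M(n)=n+2n\log n-\log (n-1)!.$$
*A DFA is* optimal *if it minimizes $S$ among the DFAs consistent with the sample.*

This is variant 5 of Adriaans and Jacobs for labelled samples, and variant 4 for positive samples. We have $n\log n\le M(n)\le n\log n+O(n)$. Put
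$$B=\log\binom md,\qquad \mu_q=\frac{dm_q}{m},\qquad G(A)=B-\sum_q\log\binom{m_q}{d_q}.$$
Thus $S(A)=B+M(n)-G(A)$. The *gain* $G$ is defined in the same way for any partition of $U$. It is nonnegative, and refining the partition cannot decrease it.

The first lemma is a standard no-compression argument (see Grünwald [2007]).

**Lemma 2.2** *Let $y\ge0$.*

*(a) For a fixed partition into $N$ cells, $\Pr[G\ge y]\le\binom{d+N-1}{d}2^{-y}$.*

*(b) With probability $1-O(2^{-y}/d)$, every DFA satisfies*
$$S(A)+\log\binom{d+n}{n}\ge B+\frac n2-y. \tag{1}$$

*(c) Fix $c>0$. If (1) holds with $y\le cd/2$, and $S(A)\le B-cd$, then $n=\Theta(d)$ and $S(A)=B-\Theta(d)$.*

Proof: The observed vector of counts has probability $2^{-G}$, and there are at most $\binom{d+N-1}{d}$ vectors. This gives (a).

Up to isomorphism, there are at most $n^{2n}/(n-1)!=2^{M(n)-n}$ transition structures with $n$ states. By (a), inequality (1) fails with probability at most $\sum_n 2^{-n/2-y}\,n/(d+n)$. This gives (b).

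For (c), note that $\log\binom{d+n}n-n/2\le d\psi(n/d)$, where $\psi(x)=\log(1+x)+x\log(1+1/x)-x/2$. The hypotheses force $\psi(n/d)\ge c/2$. But $\psi$ is bounded above, tends to $0$ as $x\to0$, and is negative for large $x$.

End of proof.

**Lemma 2.3** *Let $Q_1,Q_2$ be disjoint sets of states, with $\mu_q>0$ on $Q_1$ and integers $1\le s_q\le d_q$ on $Q_2$. For every $D$,*
$$G(A)\ge\sum_{q\in Q_1}\Big(\tfrac12\log\mu_q-O(1)\Big)+\sum_{q\in Q_2}s_q\log\frac{s_q}{e\mu_q}-(\ell+1).$$

Proof: Let $p(i;N)$ be the probability of $i$ successes in $N$ independent trials with success probability $d/m\le 1/2$. Then $2^{-G(A)}=\prod_q p(d_q;m_q)/p(d;m)$. The denominator is at least $1/(m+1)$, because $d$ is the mode. Bound the factors in the numerator by $O(\mu_q^{-1/2})$ on $Q_1$, by the tail bound $(e\mu_q/s_q)^{s_q}$ on $Q_2$, and by 1 elsewhere.

End of proof.

## 3 Automata that pay for themselves

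We build a forest that is used twice. A small part of the sample enters it early and is memorized, which repays the model code. A much larger part enters late and ends inside it, which collects the refund.

**Lemma 3.1** *For every DFA $T$ there is a constant $C$ with the following property. Fix an integer $g\ge1$ and let $2\log d\le\ell\le d^{1/4}$. Let $E$ be a uniformly random subset of $\Sigma^\ell$ of a given size between $d/3$ and $d$. W.h.p. there is a DFA for $L(T)$ with $n$ states, where $d2^{-g}/C\le n\le Cd2^{-g}$, that has disjoint sets of states $Q_1,Q_2$ such that:*

1. *$|Q_1|\ge n/2$, and $\mu_q\ge2^g/C$ on $Q_1$.*
2. *At least $s_q\ge1$ words of $E$ end in each $q\in Q_2$, where*
$$\sum_{q\in Q_2}s_q\log\frac{s_q}{e\mu_q}\ge n\log n-Cn.$$

Proof: Implicit constants depend on $T$ but not on $g$. Each state will have a *type*, which is a state of $T$. The start state, the transitions and acceptance all respect types, so the language is $L(T)$. Unspecified transitions lead into a copy of $T$, and unreachable states are discarded at the end.

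Choose a strongly connected set $P$ of $t$ states of $T$ that is closed under transitions. Let $\pi$ be the stationary distribution of the random walk on $P$. Choose $2t$ words $a_p,b_p$ ($p\in P$), none a prefix of another, that lead $T$ into $P$. Extend $a_p0^g$ by fewer than $t$ letters to a word $v_p$ leading to $p$. For a large constant $\kappa=\kappa(T)$, put
$$h=\lfloor\log d\rfloor-g-\kappa,\qquad k=h-\kappa.$$

*Step 1: the forest.* A *position* of depth $i\le h$ is a word in some $v_p\Sigma^i$. Its type is the state to which it leads $T$. It is *occupied* if it is a prefix of a word in $E$. A position of depth less than $h$ is a *node* if it and all its ancestor positions have two occupied children. A *leaf* is a child of a node that is not itself a node. A *tip* is a node of depth $h-1$.

The nodes become states, with the tree edges between them as transitions. Using $O(g)$ more states, we lead each word $v_p$ to its root. Leaves are not states. They stand for transitions still to be assigned.

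Let $2^i\phi_i$ be the number of unoccupied positions of depth $i$. Then $\mathbb E\phi_i\le t\exp(-\Omega(2^{\kappa+h-i}))$. Emptiness of disjoint sets is negatively correlated, so $\operatorname{Var}\phi_i\le2^{-i}\mathbb E\phi_i$. The standard deviations sum to $o(1)$. Hence, for large $\kappa$, w.h.p. $\sum_i\phi_i\le\min_p\pi_p/4$.

At most $2^h\sum_i\phi_i$ positions of depth $h-1$ fail to be tips. There is a root of every type in $P$, so by stationarity at least $\pi_p2^{h-1}$ positions of that depth have type $p$. Thus each $p\in P$ has at least $\pi_p2^{h-2}\ge24\cdot2^k$ tips. The forest has $\Theta(2^h)$ nodes, and its number $s$ of leaves exceeds its number of nodes by $t$.

For each leaf $z$, *select* a uniformly random word $zx_z$ among those of $E$ with prefix $z$. We have $|x_z|\ge k$. Given the forest, the $x_z$ are independent and uniform. Indeed, XORing a fixed mask onto the continuations of all words with prefix $z$ preserves both the law of $E$ and the forest.

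*Step 2: the dictionaries.* For $0\le j\le k$, add *counter* $j$, with states $(j,\nu,p)$ for $0\le\nu\le\ell$ and $p\in P$. For $\nu<\ell$, a letter $\sigma$ leads from $(j,\nu,p)$ to $(j,\nu+1,p\sigma)$.

*Dictionary* $j$ is a partial map $R_j(p,u)$, with $|u|\le j$. Its value is a state of type $p$ from which $u$ leads to the start of counter $j$. Set $R_j(p,\epsilon)=(j,0,p)$.

For each $1\le i\le j\le k$, $p\in P$ and $\sigma\in\Sigma$, reserve a separate batch of $2^i(k-i+1)$ tips of type $p$, looking only at the forest. There are enough tips, since
$$2\sum_{i\le k}2^i(k-i+1)^2\le24\cdot2^k.$$
A tip $y$ in this batch *offers* the pair $(p,\sigma u)$ to dictionary $j$, where $u$ consists of the first $i-1$ letters of $x_{y\sigma}$.

Proceed by increasing $i$. If $(p,\sigma u)$ is offered and $R_j(p\sigma,u)$ is defined, let $R_j(p,\sigma u)$ be the first tip that offers it. Direct that tip's $\sigma$-transition to $R_j(p\sigma,u)$. Call this transition a *link*.

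A leaf has *rank* $j$ if its parent is reserved for dictionary $j$, and rank $k+1$ if its parent is unreserved. Consider a leaf $z$ of type $p$ that is not a link. Direct its transition to $R_j(p,x_z[1..j])$, for the largest $j<\operatorname{rank}(z)$ at which this is defined. The choice $j=0$ is always available. Call this transition a *jump*.

The selected word of $z$ now reaches some counter $j(z)$ after $i(z)\le j(z)$ letters of $x_z$. We claim that w.h.p.
$$\sum_z\big[(k-j(z))+(k-i(z))+(h-\operatorname{depth}(z))\big]=O(s). \tag{2}$$

The depths contribute $O(s)$, because there are at most $t2^i$ leaves of depth $i$. The first two terms for links, and also $\sum_z(k+1-\operatorname{rank}(z))$, total $O(\sum_i2^i(k-i+1)^3)=O(s)$. For a jump,
$$i(z)=j(z)\ge\operatorname{rank}(z)-1-Y_z,$$
where $Y_z$ counts the dictionaries below $\operatorname{rank}(z)$ in which the lookup of $x_z$ fails. It remains to bound $\sum_zY_z$.

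Let $2^if_{j,i}$ be the number of pairs $(p,u)$ with $|u|=i$ that are not offered to dictionary $j$. Let $F=\sum_{1\le i\le j\le k}f_{j,i}$. The batch sizes give $\mathbb Ef_{j,i}\le te^{-2(k-i+1)}$. The events "not offered" are pairwise nonpositively correlated. Hence $\mathbb EF<t/2$ and $\operatorname{Var}F=O(2^{-k})$, so w.h.p. $F\le t$.

A lookup fails only if some suffix of the word, with the corresponding type, was not offered. For a uniform word this has probability at most $\sum_if_{j,i}$. Dictionary $j$ depends only on leaves of rank $j$. So, if we expose the $x_z$ by increasing rank, each $Y_z$ has conditional mean at most $F$. Since $0\le Y_z\le k$, Azuma's inequality gives $\sum_zY_z\le(F+1)s$ w.h.p. This proves (2).

*Step 3: late entry.* After reading $b_p$, the automaton counts letters and tracks the type. It enters root $v_p$ at the first time in $[\ell-h-t,\ell-h]$ at which the type is $p$, if there is one. This takes $O(\ell)$ states.

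A fraction at least $2^{-t}$ of the continuations enter, so each root has $\Omega(2^{\ell-h})$ entry words. Appending the path from the root to a node gives words of $U$ that end in that node. Hence every node has $\mu_q=\Omega(d2^{-h})=\Omega(2^g)$. Let $Q_1$ be the set of nodes. There are only $O(\ell^2)$ other states, so property 1 holds.

*Step 4: the gain from the counters.* Let $Q_2$ be the set of states in which selected words end, and let $s_q$ count those words. Take $q=(j,\nu,p)\in Q_2$.

A path from a root to counter $j$ has one of two forms. Either its last jump enters dictionary $j$ and is followed by $j$ links, or it descends to a tip and then follows only links. In both cases it has at least $j$ letters. A word entering late therefore has counter value at most $h+t-j$. A selected word has value at least $\ell-g-h-j-O(1)$, which is larger when $\kappa$ is large. So every word of $U$ ending in $q$ begins with some $v_{p'}$.

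Fix $v_{p'}$ and the word length, and choose the other letters at random. Ending in $q$ fixes the time of arrival at the counter.

- Successive jumps enter strictly lower dictionaries, so a run jumps into dictionary $j$ at most once. It must then read $j$ prescribed letters. The first form thus has probability at most $2^{-j}$.
- In the second form, the arrival time fixes the number $i$ of links. There are at most $t2^i$ such paths, each of probability $2^{-(h-1)-i}$.

Thus $\mu_q=O(d2^{-g-j})=O(2^{k-j})$. By (2), $\sum_qs_q\log(e\mu_q)\le O(s)$.

The end state of a selected word is determined by its root, its final type, and the three terms in (2). These terms are nonnegative integers of bounded average, so each has bounded empirical entropy. The distribution $(s_q/s)$ therefore has entropy $O(1)$, which means $\sum_qs_q\log s_q\ge s\log s-O(s)$. Since $n\le s+O(\ell^2)$, property 2 follows.

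End of proof.

**Theorem 3.2** *Fix any target, and let $2\log d\le\ell\le d^{1/4}$. For a labelled sample, w.h.p. every optimal DFA has $\Theta(d)$ states and score $B-\Theta(d)$.*

Proof: W.h.p. $E=D\cap\Sigma^\ell$ has at least $d/3$ words, and it is uniform given its size. Lemmas 3.1 and 2.3 give a consistent DFA with
$$G(A)\ge M(n)+n\big(g/4-O(1)\big). \tag{3}$$
For a large constant $g$, its score is at most $B-\Omega(d)$. Apply Lemma 2.2(b) and (c) with $y=0$.

End of proof.

## 4 Efficient memorization forces errors

The automata of Section 3 accept exactly the target language, so size alone does not imply error. We now give targets for which it does, among automata with a competitive score.

Fix $0<\alpha<1$ and an integer $J\ge3$. Put
$$L=\lceil\log d\rceil,\quad \ell=5L,\quad \rho=2^{-J},\quad a=\lfloor\tfrac\alpha2\log d\rfloor,\quad r=\lceil6\log\ell\rceil.$$
The *key* of a word of length at least $a$ is its first $a$ letters. Its *signature* consists of the key and $r$ parity bits, one for each class of positions modulo $r$. By the Gilbert–Varshamov bound, there is a binary code for the signatures with relative distance at least $1/4$ and length $2^{r'}=O(\log d)$.

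**Definition 4.1** *The target $T_d$ rejects a word $xy$ if $|xy|=\ell-J$, $|y|=r'$, and bit number $y$ of the codeword for the signature of $x$ is 1. It accepts all other words.*

This needs $2^a(\log d)^{O(1)}$ states, which is at most $d^\alpha$ for large $d$. The target rejects at most a fraction $\rho$ of $U$.

**Lemma 4.2** *For all constants $c,C>0$ there is $\eta=\eta(\alpha,J,c,C)>0$ such that the following holds for large $d$. With probability at least $1-3\cdot2^{-d}$, every DFA with $n\ge cd$ and $S(A)\le B+Cd$ has error greater than $\eta$ with respect to $T_d$.*

Proof: Such a DFA has $G(A)\ge M(n)-Cd$. It also has $n=O(d)$, since $B=O(d\log d)$.

For a prefix $x$, let $\varepsilon(x)$ be the fraction of its extensions to length $\ell-J$ on which $A$ errs. This is a martingale along a random word. Call $x$ *sound* if $a\le|x|\le\ell-J-r'$ and $\varepsilon(x)<1/8$.

Sound prefixes of the same length that reach the same state have the same signature. Otherwise the target would distinguish at least a quarter of their extensions. So we may write $\operatorname{key}(q,\tau)$ for the common key of the sound prefixes of length $\tau$ that reach $q$, if there are any.

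Call a key $u$ *crowded* if, for some $\tau$ and $w\in\Sigma^r$, more than $n2^{-a/2}$ states $q$ satisfy $\operatorname{key}(qw,\tau)=u$. At most $\ell2^r2^{a/2}=o(2^a)$ keys are crowded.

Put $\tau_1=\ell-J-r'-r-1$. A *core prefix* is a prefix $x$ with $a\le|x|\le\tau_1$ and $\varepsilon(x)\le1/128$ whose key is not crowded. Let $H$ be the set of states reached by core prefixes. We show that a competitive DFA has small $H$, and then that an accurate DFA with small $H$ has small gain.

*Step 1: many transitions can be hidden at once.* For each $q\in H$, fix a core prefix $x$ reaching $q$. Both $x0$ and $x1$ are sound, so they reach different states. Choose a letter $\sigma$ such that the other letter does not loop at $q$. Let $e_q$ be the $\sigma$-transition of $q$.

Let $x'\in\{x,x\sigma\}$. Call a path $w\in\Sigma^r$ from $x'$ *clean* if $x'$ followed by any prefix of $w$ is sound. Since $\varepsilon(x')\le1/64$, Doob's maximal inequality shows that at least $7/8$ of the paths are clean. By the parity bits, distinct clean paths end in distinct states, and

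$$\text{clean paths using the same transition at step } i \text{ share their first } i \text{ letters.} \tag{4}$$

So the clean paths using $e_q$ at step $i$ form at most a fraction $2^{-i}$ of all paths. The first use of $e_q$ cannot be at step 1 if $x'$ does not reach $q$, and cannot be at step 2 if it does. At most $3/4$ of all paths are therefore clean and use $e_q$. Hence the set $W$ of clean paths avoiding $e_q$ has size at least $2^r/8$.

Independently *hide* each transition with probability $\gamma\le1/4$, and *mark* each state with probability $\ell^{-3}$. Let $I_w$ indicate that $w$ uses no hidden transition and ends in a marked state. Put
$$X=\frac1{|W|}\sum_{w\in W}\frac{I_w}{\mathbb EI_w}.$$
Then $\mathbb EX=1$. The diagonal terms of $\mathbb EX^2$ total at most $\ell^3(1-\gamma)^{-r}/|W|=o(1)$. For distinct paths with $N$ transitions in common, $\mathbb E[I_wI_{w'}]/(\mathbb EI_w\,\mathbb EI_{w'})=(1-\gamma)^{-N}$.

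Take two independent uniform paths of $W$. By (4), step $i$ of one and step $i'$ of the other use the same transition with probability at most $8\cdot2^{-\max(i,i')}$. If $N\ge k$, this happens for some pair with $\max(i,i')\ge k$. Thus $\Pr[N\ge k]=O(k2^{-k})$, and $\operatorname{Var}X=O(\gamma)+o(1)$. Fix an absolute constant $\gamma$ small enough that $\Pr[X=0]\le1/4$.

Call $q$ *successful* if $e_q$ is hidden and $X>0$ for both choices of $x'$. Neither $X$ depends on whether $e_q$ is hidden, so success has probability at least $\gamma/2$. With probability at least $\gamma/4$ there are at least $\gamma|H|/4$ successful states. By Markov's inequality, some such outcome has at most $8n/(\gamma\ell^3)$ marked states.

*Step 2: $H$ is small.* Suppose $|H|\ge Kd/a$. Choose $f=\lceil\gamma Kd/(4a)\rceil$ successful states. We describe the transition table on $\{1,\dots,n\}$, with start state 1, by giving:

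- which transitions are the chosen $e_q$, which states are marked, and $\operatorname{key}(z,\tau)$ for all marked $z$ and all $\tau$ (at most $2^{4n}$ possibilities);
- the destinations of all other transitions ($n^{2n-f}$ possibilities);
- for each chosen state, $|x|$ and two paths witnessing its success ($\ell4^r$ possibilities each);
- for each chosen state, the index of the destination of $e_q$ in the list defined next.

Following the first path from $q$ reveals the key $u$ of $x$. List the states from which the second path leads, along known transitions, to a marked state $z$ with $\operatorname{key}(z,|x|+1+r)=u$. This list contains the destination of $e_q$. Since $u$ is not crowded, it has at most $n2^{-a/2}$ entries.

For large $d$ we have $\ell4^r2^{-a/2}\le2^{-a/3}$. Dividing by the $(n-1)!$ numberings of the states leaves at most $2^{M(n)+3n-\gamma Kd/12}$ structures. By Lemma 2.2(a), each has gain at least $M(n)-Cd$ with probability at most $2^{d+n-M(n)+Cd}$. Sum over $n=O(d)$ and choose the constant $K$ large. Except with probability $2^{-d}$, every DFA under consideration has $|H|<Kd/a$.

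*Step 3: accuracy makes the gain small.* Suppose that $A$ has error at most $\eta$. Add to $H$ the states reached by words shorter than $a$, and call the result $H'$. Then $|H'|=O(d/\log d)$. Up to isomorphism, there are at most $2^{K'd}$ possibilities for the partial automaton induced on $H'$, where $K'$ does not depend on $\eta$.

This partial automaton determines a partition $\Pi$ of $U$. One cell contains the *stray* words: those shorter than $\tau_1$, and those that leave $H'$ within $\tau_1$ letters. The other words are grouped by their state after $\tau_1$ letters and by their remaining suffix.

Since $\ell-\tau_1=O(\log\log d)$, there are $d(\log d)^{O(1)}$ cells. Lemma 2.2(a) and a union bound give $G(\Pi)=O(d\log\log d)$ for all these partitions, except with probability $2^{-d}$.

The error of $A$ at length $\ell-J$ is at most $2^{J+1}\eta$. By Doob's inequality and the bound on crowded keys, the stray words have density at most $2^{J+8}\eta+o(1)\le\eta'$, where $\eta'=2^{J+9}\eta$. Put $\beta=c/12$. A fixed set of density at most $\eta'$ contains $\beta d$ or more examples with probability at most $2^d(\eta')^{\beta d}$. Choose $\eta$ so that $(\eta')^\beta\le2^{-K'-2}$. Except with probability $2^{-d}$, each of these partitions with stray density at most $\eta'$ has fewer than $\beta d$ stray examples.

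Splitting the stray cell into singletons gives a refinement of the partition of $A$. It raises the gain by at most $\ell+1$ per stray example. Hence
$$G(A)\le\beta d(\ell+1)+O(d\log\log d)\le(c/2+o(1))\,d\log d.$$
This contradicts $G(A)\ge M(n)-Cd\ge(c-o(1))\,d\log d$.

End of proof.

It remains to show that a large automaton wins, although it has to be consistent with the sample.

**Lemma 4.3** *There is an absolute constant $c>0$ such that the following holds for every sufficiently large constant $J$. For a labelled or a positive sample of $T_d$, w.h.p. some consistent DFA has $n\ge cd$ and $S(A)\le B-cd$.*

Proof: All words of length $\ell$ are positive. For a positive sample, apply Lemma 3.1 to the one-state DFA for $\Sigma^*$ with $E=D\cap\Sigma^\ell$, and use (3).

For a labelled sample, we first divert the negative examples. Read a prefix of the word with a complete binary tree. Choose its depth so that $b$, the ratio of $d$ to the number of leaves, lies between $\rho^{-1/2}L/2$ and $\rho^{-1/2}L$. The examples below a leaf form its *bucket*. The next $\lfloor L/4\rfloor$ letters of an example form its *block*. A bucket is *regular* if it has

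- at most $2b$ examples, all with distinct blocks,
- at most $2\rho b$ examples of length $\ell-J$, and
- at least $0.4b$ examples of length $\ell$.

By Chebyshev's inequality and the birthday bound, each bucket is regular with probability $1-o(1)$. So w.h.p. a fraction $1-o(1)$ of the buckets are regular. Also w.h.p., all examples are longer than $3L$ and have distinct prefixes of length $3L$.

Draw $\lceil\sqrt d\rceil$ random sets of blocks, called *filters*, including each block independently with probability $\rho$. A filter *fits* a bucket if it contains the blocks of its negative examples and none of its positive examples. For a regular bucket this has probability at least
$$\rho^{2\rho b}(1-\rho)^{2b}\ge2^{-2(J+2)\sqrt\rho\,L}\ge d^{-1/4}$$
when $J$ is large. Thus w.h.p. every regular bucket has a fitting filter, and no filter contains more than a quarter of the blocks.

Implement each filter as a tree, using $O(d^{3/4})$ states in all. Send each irregular bucket to the appropriate state of a copy of $T_d$, and each regular bucket to a fitting filter. Words whose block is in the filter go to a rejecting sink. The others wait in a chain until time $3L$ and then enter a DFA $A_0$ for $\Sigma^*$. The result is consistent.

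Let $E$ consist of the last $2L$ letters of the length-$\ell$ examples in regular buckets. Given the lengths and the first $3L$ letters of all examples, these suffixes are independent and uniform. So $|E|\ge d/3$ w.h.p., and $E$ is uniform given its size. Take $A_0$ from Lemma 3.1, with length parameter $2L$.

At least half of $\Sigma^{3L}$ reaches $A_0$, so each of its $\mu_q$ is multiplied by a factor between $1/4$ and $1$. The gain therefore still satisfies (3), with $n$ the size of $A_0$. Fix $g$ large. For an absolute $c_0>0$, the DFA $A_0$ has at least $c_0d$ states, and the gain exceeds its model code by at least $c_0d$.

There are at most $(2\sqrt\rho+o(1))d/L$ other states. They add at most $5\sqrt\rho\,d$ bits to the model code, which is at most $c_0d/2$ for large $J$.

End of proof.

**Theorem 4.4** *For every $0<\alpha<1$ there are a constant $\eta>0$ and targets $T_d$, with at most $d^\alpha$ states for large $d$, with the following property. For $\ell=5\lceil\log d\rceil$, w.h.p. every optimal DFA has error greater than $\eta$. This holds for labelled samples and for positive samples.*

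Proof: Take $c\le1$ and $J$ from Lemma 4.3, with $4\rho\le c/2$. W.h.p. every optimal DFA has score at most $B-cd$. For a labelled sample, Lemma 2.2(b) and (c) give $n=\Omega(d)$, and Lemma 4.2 applies.

The probability of any event under a positive sample is at most $(1-2\rho)^{-d}\le2^{4\rho d}$ times its probability under a uniform $d$-subset of $U$. So (1) holds w.h.p. with $y=4\rho d$, and again $n=\Omega(d)$. The conclusion of Lemma 4.2 fails with probability at most $3\cdot2^{-d+4\rho d}=o(1)$.

End of proof.

## 5 Repairing the code

The natural repair is to transmit the counts. To see how much room it leaves, we also allow a rebate of $\lambda$ bits per state:
$$S_\lambda(A)=S(A)+\log\binom{d+n}{n}-\lambda n.$$

**Theorem 5.1** *For labelled samples the following hold w.h.p., with minimization over consistent DFAs.*

*(a) For any target with $t\le d$ states, every minimizer of $S_0$ has error $O(t\log^2d/d)$, and every smallest consistent DFA has error $O(t\log d/d)$.*

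*(b) There is an absolute constant $\lambda_0$ such that, for each fixed $\lambda\ge\lambda_0$ and the targets and lengths of Theorem 4.4, every minimizer of $S_\lambda$ has error at least a constant $\eta(\alpha,\lambda)>0$.*

Proof: Part (a) uses the Occam argument of Blumer et al. [1987]. A DFA with error $\delta$ is consistent with probability at most $e^{-\delta d}$. There are at most $2^{M(n)}$ DFAs with $n$ states. So w.h.p. every consistent DFA has error at most $(M(n)+n+\log d)/d$. A smallest consistent DFA has $n\le t$. For a minimizer of $S_0$, inequality (1) gives
$$B+n/2\le S_0(A)\le S_0(T)\le B+O(t\log d),$$
so $n=O(t\log d)$.

For (b), let $\lambda_0=1+1/c$, with $c$ from Lemma 4.3. The DFA of that lemma has $\log\binom{d+n}n\le d+n\le\lambda n$, so its $S_\lambda$-score is at most $B-cd$. By (1), every minimizer therefore has $n\ge cd/\lambda$. It also has $M(n)-\lambda n\le B$, which gives $n=O(d)$. Hence $S(A)\le S_\lambda(A)+\lambda n\le B+O(d)$, and Lemma 4.2 applies.

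End of proof.

### 5.1 Discussion

Adriaans and Jacobs stress that MDL is sensitive to the calculation of code lengths, and they propose improving the model code. Theorem 5.1 measures this sensitivity: a constant number of bits per state separates vanishing error from constant error. For the large automata that cause the failure, this is only a fraction $O(1/\log d)$ of the model code.

There is no conflict with the guarantees for ideal MDL. A random sample w.h.p. has Kolmogorov complexity at least $B-\log d$. By Theorem 3.2, the optimal score lies $\Omega(d)$ bits below this, so it is not the length of any description of the sample.

## 6 Conclusions and further work

Better search cannot make the state-wise score a reliable judge. On sparse uniform samples its optimum has linearly many states for every fixed target. For suitable targets of size at most $d^\alpha$, the optimum has constant error, with or without negative examples.

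These results are asymptotic, and the constant $\eta$ is small. They need samples sparser than those of the Abbadingo problems (Lang et al. [1998]), so they do not explain the experiments of Adriaans and Jacobs. Nor do they cover those authors' variants 1–3, which do not split the code by state. It remains open whether Theorem 4.4 extends to denser samples, and whether the error of the optimum tends to zero for every fixed target.
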